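# Horizon-Free Sample Average Approximation of Multi-Period Inventory Models with a CVaR Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Xu and Wu proved that sample average approximation (SAA) of a multi-period inventory model with a Conditional Value at Risk (CVaR) constraint is consistent when the sample Lagrange multipliers stay bounded. This paper gives finite-sample bounds in which the horizon enters only through the scale of the total cost. Orders are fixed in advance, the data are $N$ independent demand paths, and demands within a path may be arbitrarily dependent. Suppose that the period costs are bounded and Lipschitz, with total scale $B$, and that the tail probability is $\theta\le1/2$. With probability at least $1-\delta$, every SAA solution violates the constraint by at most a universal constant times
$$B\sqrt{\frac{\log(1/(\theta\delta))}{\theta N}}.$$
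An instance with at most $2/\theta$ periods attains this order when $\delta\le 1/2$, $\theta\delta$ is small and $\theta N\ge2\log(1/(\theta\delta))$. We also bound the excess expected cost. A moment version of the violation bound covers several products, nonconvex costs and square integrable random cost scales.

**Keywords:** Inventory control; Conditional Value at Risk; Sample average approximation; Sample complexity; Chaining

## 1 Introduction

A retailer who commits to a schedule of orders usually knows the demand distribution only through past selling seasons. If the schedule must satisfy a CVaR constraint at level $\beta=1-\theta$, then only about $\theta N$ of $N$ observed seasons describe the relevant tail. Moreover, the seasons which form the tail change with the schedule. In this paper we ask how many seasons are needed when the horizon $T$ is long and $\theta$ is small.

We first review the related results. Zhang, Xu and Wu [21] formulate the model and prove, in their Theorem 4.1, that accumulation points of SAA solutions are optimal with probability 1. They assume bounded multipliers and a nonatomic probability space, and give no rate. Consistency under a Slater condition is standard [15]. Wang and Ahmed [19] obtain exponential convergence for expected value and CVaR constraints, and Oliveira and Thompson [11] treat feasibility and optimality jointly under heavy tails. Both analyses depend on the metric entropy of sets of decisions, which here grows linearly in $T$.

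Learning theory provides two further kinds of bound. Mansouri [9] proves the rate $\sqrt{\log(2K)/(\theta N)}$ for the empirical CVaR over $K$ bounded decisions, and Mulumudi, Manupriya, Aminian and Raj [10] treat VC classes with heavy tails. Lee, Park and Shin [7] bound the error by $1/\theta$ times a Rademacher average and a confidence term. For risk neutral inventory control, Xie, Ma and Xin [20] show that generalization errors can be independent of the horizon; see also Qin, Simchi-Levi and Zhu [13].

Consider bounded costs, a fixed confidence and a CVaR accuracy of $\varepsilon B$. Covering the decision set gives a sample size of order $T\log(1/\varepsilon)/(\theta\varepsilon^2)$. Bounding the Rademacher average period by period gives $1/(\theta^2\varepsilon^2)$. Compared with the $1/(\theta\varepsilon^2)$ paths needed to evaluate one schedule, the first bound loses a factor of at least $T$ and the second loses a factor $1/\theta$.

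Our main contribution is to show that order
$$\frac{\log(1/\theta)}{\theta\varepsilon^2}$$
paths suffice for every horizon, and that SAA needs this many in the worst case when $\theta$ and $\varepsilon$ are small. No multiplier bound or nonatomicity is required. The upper bound follows from a maximal inequality for the positive part of a sum of arbitrarily many Lipschitz functions, each of a fixed number of variables.

The closest published inequality that we know is the tight margin bound of Larsen and Schalburg [5] for Euclidean halfspaces, which contains an analogous logarithm. It compares losses across a margin, whereas CVaR requires control at all resolutions together. We borrow Maurey's sampling method [12], the telescoping argument behind Talagrand's ellipsoid theorem [17, 18], and the use of mutual information in chaining [1, 8]. The additional idea is to record when the posterior probability that an observation lies in the tail crosses two thresholds. The total weight of these crossings stays small however many resolutions are used.

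Section 2 describes the model. Section 3 proves the maximal inequality, and Section 4 applies it to SAA. Section 5 gives the lower bound, and Section 6 concludes.

## 2 The multi-period model

### 2.1 A minimal cost model with a CVaR constraint

The retailer chooses a plan $u=(u_1,\dots,u_T)$ from a compact set $\mathcal U$ before the demand path $\xi=(\xi_1,\dots,\xi_T)$ is observed. The initial stock $y_0$ is fixed and $y_t=y_{t-1}+u_t-\xi_t$. As in [21], the total cost is
$$J(u,\xi)=\sum_{t=1}^T\big(c_t(u_t)+f_t(u_t,\xi_t;y_{t-1})\big).\tag{2.1}$$
Fix $\theta=1-\beta\in(0,1/2]$. Following Rockafellar and Uryasev [14], let
$$\mathrm{CVaR}(Z)=\min_{\alpha\in\mathbb R}\{\alpha+\theta^{-1}E[(Z-\alpha)_+]\}.$$
Write $M(u)=E[J(u,\xi)]$ and $\phi(u)=\mathrm{CVaR}(J(u,\xi))$. The true problem is
$$\min_{u\in\mathcal U}\ M(u)\quad\text{s.t.}\quad\phi(u)\le\mu.\tag{2.2}$$
We assume that it is feasible and denote its optimal value by $M^*$. We use only the following structure of the cost.

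**Assumption 2.1** *The cost has the form*
$$J(u,\xi)=c(u)+\sum_{t=1}^Th_t(v_t(u),\xi),$$
*where $c$ and $v_t:\mathcal U\to[0,1]^d$ are continuous and $h_t$ is measurable in $\xi$. There are constants $B_t>0$ and an integrable function $\kappa\ge0$ such that, for $v,v'\in[0,1]^d$,*
$$|h_t(v,\xi)|\le B_t\kappa(\xi),\qquad|h_t(v,\xi)-h_t(v',\xi)|\le B_t\kappa(\xi)\|v-v'\|_\infty.$$
*We put $B=\sum_tB_t$.*

In (2.1), the cost $f_t$ depends on the plan through $(u_t,u_1+\dots+u_{t-1})$. Rescaling this pair to the unit square gives $d=2$. With $r$ interacting products, $d=2r$. Bounded Lipschitz costs correspond to $\kappa\equiv1$.

**Example 2.1** The experiments in [21] use $f_t=\eta^ty_t^2$ with a discount factor $\eta<1$. If orders and demands are bounded, we can take $\kappa\equiv1$ and $B_t=O(t^2\eta^t)$, so $B$ is bounded uniformly in $T$. Without discounting, $B$ grows with the horizon, and our bounds are horizon-free relative to this scale.

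### 2.2 The SAA model

Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$. Define $M_N$ and $\phi_N$ as $M$ and $\phi$ under the empirical distribution. For $s\in\mathbb R$, consider
$$\min_{u\in\mathcal U}\ M_N(u)\quad\text{s.t.}\quad\phi_N(u)\le\mu+s.\tag{2.3}$$
For $s=0$ this is the SAA problem of [21] with $\alpha$ minimized out. Put
$$\Delta_N=\sup_{u\in\mathcal U}|\phi_N(u)-\phi(u)|,\qquad\Delta_N^0=\sup_{u\in\mathcal U}|M_N(u)-M(u)|.$$
Throughout, $C$ is a universal constant whose value may change, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

## 3 A maximal inequality for sums over periods

In this section $w_1,\dots,w_T$ are positive numbers with sum 1, and $\kappa_1,\dots,\kappa_N$ are fixed positive numbers. For a set $S$ of indices and a random vector $Y\in\mathbb R^N$, let
$$\nu(S)=\sum_{i\in S}\kappa_i^2,\qquad\|Y\|_\nu^2=E\sum_i\kappa_i^2Y_i^2.$$
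Fix $k>0$ and $A\ge1$ with $\nu(\{1,\dots,N\})\le Ak$.

We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy, and use their chain rules and data processing inequalities. In particular, $I(x;Y_1,\dots,Y_j)\le\sum_lI(x;Y_l)$ if the $Y_l$ are independent given $x$. If $z$ lies in a space of dimension at most $D$ and $W$ is an independent standard Gaussian vector in that space, then
$$I(z;z+\sigma W)\le\frac D2\log\Big(1+\frac{E|z|^2}{D\sigma^2}\Big)\le\frac{E|z|^2}{2\sigma^2}.\tag{3.4}$$
These facts can be found in [2]. We also need Talagrand's transport inequality.

**Lemma 3.1** ([16]) *Suppose that the law of a random vector $g$ has finite relative entropy $R$ with respect to the standard Gaussian law. Then the increasing triangular map sends $g$ to a standard Gaussian vector $g'$ with $E|g-g'|^2\le2R$.*

The triangular map is built from successive conditional distribution functions, so it can be applied measurably to conditional laws.

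### 3.1 Estimates with limited information

Let $K\ge2$, let $x=(x_1,\dots,x_T)$ be a random element of $\{1,\dots,K\}^T$, and let
$$X_i=\sum_{t=1}^Tw_tF_i(t,x_t),\qquad i=1,\dots,N,\tag{3.5}$$
where the numbers $F_i(t,c)\in[-1,1]$ are fixed. An *estimate* is a random vector generated from $x$ and independent randomness.

**Lemma 3.2** *For $p\ge2$ there are estimates $Y^m$ and numbers $\epsilon_m>0$, $m\ge0$, such that*
$$I(x;Y^m)\le2^m,\qquad\max_i\|X_i-Y_i^m\|_p\le\epsilon_m,\qquad\sum_m2^m\epsilon_m^2\le Cp\log K.$$

**Proof.** Write $[Y]=\max_i\|Y_i\|_p$. For a probability vector $Q$ on the pairs $(t,c)$, let $(FQ)_i=\sum_{t,c}Q(t,c)F_i(t,c)$. Put $Q_0(t,c)=w_t/K$ and
$$\Phi(\epsilon)=\inf\{E\,\mathrm{KL}(Q\|Q_0):Q\text{ random},\ [X-FQ]\le\epsilon\}.$$
The function $\Phi$ is nonincreasing. The choice $Q(t,c)=w_t1\{x_t=c\}$ shows that $0\le\Phi\le\log K$. Replacing $Q$ by $E[Q\mid x]$ increases neither the objective nor the constraint. By compactness, the infimum is therefore attained by a function of $x$.

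For $l\ge1$, let $Q_l$ attain $\Phi(2^{-l-1})$. At stage $l$, given $x$, make $s_l=\lceil Cp4^l\rceil$ fresh independent draws from $Q_l$. Let $y_i^l$ be the average of $F_i$ over these draws. Hoeffding's inequality gives $[y^l-FQ_l]\le2^{-l-1}$ if $C$ is large enough. Hence $[X-y^l]\le2^{-l}$, and this also holds for $y^0=0$.

Let $\bar Q_l$ be the conditional expectation of $Q_l$ given the draws of the earlier stages. Since $y^{l-1}$ is a function of those draws,
$$[X-F\bar Q_l]\le[X-y^{l-1}]+[y^{l-1}-FQ_l]\le2^{3-l}.$$
Let $R_l$ be the mutual information between $x$ and all draws up to stage $l$, with $R_0=0$. Comparing the law of the new draws with $\bar Q_l^{\otimes s_l}$ gives
$$\begin{aligned}R_l-R_{l-1}&\le s_lE\,\mathrm{KL}(Q_l\|\bar Q_l)\\&=s_l\big(E\,\mathrm{KL}(Q_l\|Q_0)-E\,\mathrm{KL}(\bar Q_l\|Q_0)\big)\\&\le s_l\big(\Phi(2^{-l-1})-\Phi(2^{3-l})\big).\end{aligned}$$
The differences of $\Phi$ sum to at most $4\log K$. Thus $\sum_l4^{-l}R_l\le Cp\log K$.

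Let $l(m)$ be the largest $l\le m$ with $R_l\le2^m$. Take $Y^m=y^{l(m)}$ and $\epsilon_m=2^{-l(m)}$. If $l(m)=l<m$, then $2^m<R_{l+1}$. Consequently
$$\sum_m2^m\epsilon_m^2\le2+2\sum_{l\ge0}4^{-l}R_{l+1}\le Cp\log K.\qquad■$$

These estimates allow a small fraction of large errors at every level $m$, and such errors could accumulate over the levels. The next lemma prevents this by using a second estimate for most pairs $(i,m)$.

**Lemma 3.3** *Let $\ell=\lceil\log_2(KA)\rceil$. There are estimates $\hat X^m$ and numbers $\rho_m\ge0$, $m\ge0$, such that $I(x;\hat X^m)\le C2^m$ and*
$$\sum_m2^m\rho_m^2\le C\ell\log K,\qquad\sum_m2^{m/2}\eta_m\le C\sqrt{k\ell\log K},$$
*where*
$$\eta_m=\big\|\big((|X_i-\hat X_i^m|-\rho_m)_+\big)_{i\le N}\big\|_\nu.\tag{3.6}$$

**Proof.** Define vectors by $z(t,c)=\sqrt{w_t}\,1\{x_t=c\}$ and $a_i(t,c)=\sqrt{w_t}F_i(t,c)$. Then $X_i=\langle a_i,z\rangle$, $|z|=1$ and $|a_i|^2\le K$. The matrix $\sum_i\kappa_i^2a_ia_i^\top$ has trace at most $2^\ell k$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, continued by zeros.

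For $l\ge0$, let $P_l$ project onto the eigenvectors with indices in $[2^l,2^{l+1})$. Put $r_l^2=E|P_lz|^2$ and $\gamma_l=(2^l\lambda_{2^l})^{1/2}r_l$. Since $\sum_l2^l\lambda_{2^l}$ is at most twice the trace, the Cauchy–Schwarz inequality gives
$$\sum_l\gamma_l\le\sqrt{2^{\ell+1}k}.$$
Also put
$$\Pi_m=\sum_{|l-m|\le\ell}P_l,\qquad\sigma_m^2=2^{-m}E|\Pi_mz|^2,\qquad b_{i,m}=|\Pi_ma_i|.$$
Each $P_l$ occurs in at most $3\ell$ of the $\Pi_m$, so
$$\sum_m2^m\sigma_m^2\le3\ell,\qquad\sum_m\sum_i\kappa_i^2b_{i,m}^2\le3\ell\,2^\ell k.\tag{3.7}$$

With an independent standard Gaussian vector $W$, let
$$z^m=\sum_{l<m-\ell}P_l\big(z+2^{l/2-m}r_lW\big)+\Pi_m(z+\sigma_mW).$$
By (3.4),
$$I(x;z^m)\le\sum_{l<m}2^{l-1}\log(1+4^{m-l})+2^{m-1}\le C2^m.$$
Write $X_i-\langle a_i,z^m\rangle=e_i^m+G_i^m$, where $G_i^m=-\sigma_m\langle a_i,\Pi_mW\rangle$ is Gaussian with standard deviation $\sigma_mb_{i,m}$. The vector $e^m$ comes from the noise in the components $l<m-\ell$ and from the omitted components $l>m+\ell$. In both cases, component $l$ contributes at most $2^{-m/2}2^{-|m-l|/2}\gamma_l$ to $\|e^m\|_\nu$. Therefore
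$$\sum_m2^{m/2}\|e^m\|_\nu\le C2^{-\ell/2}\sum_l\gamma_l\le C\sqrt k.\tag{3.8}$$

Apply Lemma 3.2 with $p=6\ell$, using randomness independent of $W$. Let $\omega^2=\ell^{-3}2^{-\ell}$ and $H_m=\{i:b_{i,m}>\omega\}$. By (3.7),
$$\sum_m\nu(H_m)\le3\ell^44^\ell k\le3\cdot2^pk.\tag{3.9}$$
Set $\hat X_i^m=Y_i^m$ for $i\in H_m$ and $\hat X_i^m=\langle a_i,z^m\rangle$ otherwise. Let $\rho_m=2\epsilon_m+\sigma_m/\sqrt\ell$. The bounds on the information and on $\sum_m2^m\rho_m^2$ follow from Lemma 3.2 and the estimates above.

For $i\in H_m$, the $L^p$ bound gives
$$E(|X_i-Y_i^m|-2\epsilon_m)_+^2\le2^{2-p}\epsilon_m^2.$$
For $i\notin H_m$, the inequality $(|G|-a)_+\le G^2/a$ gives
$$E(|G_i^m|-\sigma_m/\sqrt\ell)_+^2\le3\ell\omega^2\sigma_m^2b_{i,m}^2,$$
which also holds when $\sigma_m=0$. Thus
$$\eta_m\le2^{1-p/2}\epsilon_m\sqrt{\nu(H_m)}+\|e^m\|_\nu+\sqrt{3\ell}\,\omega\sigma_m\Big(\sum_i\kappa_i^2b_{i,m}^2\Big)^{1/2}.$$
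Multiply by $2^{m/2}$ and sum over $m$. By the Cauchy–Schwarz inequality and (3.7)–(3.9), the three sums are at most $C\sqrt{k\ell\log K}$, $C\sqrt k$ and $\sqrt{27k}$. ■

### 3.2 The inequality

**Proposition 3.1** *Let $h_{t,i}:[0,1]^d\to[-1,1]$ be 1-Lipschitz for $\|\cdot\|_\infty$, and put $X_i(v)=\sum_tw_th_{t,i}(v_t)$. Let $V$ be a nonempty set of points $v=(v_1,\dots,v_T)$, each satisfying $\nu\{i:X_i(v)>0\}\le k$. If $\chi_1,\dots,\chi_N$ are independent uniform signs, then for $q\ge2$,*
$$\Big\|\sup_{v\in V}\Big|\sum_i\chi_i\kappa_i(X_i(v))_+\Big|\Big\|_q\le C\sqrt{k(d^2+d\log A+q)}.$$

**Proof.** Put $\Gamma=d^2+d\log A$.

*Step 1. Reduction to a Gaussian expectation.* Replacing the signs by a standard Gaussian vector $g$ costs at most a factor $\sqrt{\pi/2}$. Each resulting Gaussian sum has variance at most $k$. By symmetry and Gaussian concentration [6], the $L^q$ norm of the supremum of the absolute values is at most twice the expected one-sided supremum plus $C\sqrt{qk}$.

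We may assume that $V$ is finite. Let $v=v(g)$ attain the one-sided supremum and write $X=X(v)$. It remains to prove
$$E\sum_i\kappa_ig_i(X_i)_+\le C\sqrt{k\Gamma}.\tag{3.10}$$

*Step 2. A filtration.* For $j\ge1$, partition $[0,1]^d$ into $K_j=2^{jd}$ dyadic cubes, with the partitions nested. Approximate $h_{t,i}$ by its values at the cube centres, and use zero as the approximation for $j=0$. The difference between approximations $j$ and $j-1$ is constant on each cube of level $j$ and has absolute value at most $2^{1-j}$. Hence
$$X=\sum_{j\ge1}2^{1-j}X^j,\tag{3.11}$$
where $X^j$ has the form (3.5), with $K=K_j$ and labels that are functions of $v$.

Lemma 3.3 provides $\hat X^{j,m}$, $\rho_m^j$ and $\eta_m^j$ for each $X^j$. Given $v$, generate all these estimates independently of one another and of $g$. For $m<0$, set $\hat X^{j,m}=0$, $\rho_m^j=1$ and $\eta_m^j=0$. For $m\ge0$, define
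$$\hat X^m=\sum_{j\ge1}2^{1-j}\hat X^{j,m-j},\qquad\rho_m=\sum_{j\ge1}2^{1-j}\rho_{m-j}^j,$$
and define $\eta_m$ by (3.6). Then $\eta_m\le\sum_j2^{1-j}\eta_{m-j}^j$. For component $j$ we have $\ell\log K_j\le Cj^2\Gamma$. Since $\sum_jj2^{-j/2}<\infty$, the triangle inequality gives
$$\sum_m2^m\rho_m^2\le C\Gamma,\qquad\sum_m2^{m/2}\eta_m\le C\sqrt{k\Gamma}.\tag{3.12}$$

Choose $m_*\ge1$ with $2^{m_*}\ge\log\#V$. For $m\le m_*$, let $\mathcal F_m$ be generated by $\hat X^0,\dots,\hat X^m$, and include $v$ itself in $\mathcal F_{m_*}$. Then $\mathcal F_0$ is trivial and
$$I_m:=I(g;\mathcal F_m)\le I(v;\mathcal F_m)\le C2^m.$$

*Step 3. Switching times.* Consider the martingale $\pi_{i,m}=P(X_i>0\mid\mathcal F_m)$. Every index starts in the state "off". At each time $m=0,\dots,m_*$, an index that is off switches on if $\pi_{i,m}\ge3/4$, and an index that is on switches off if $\pi_{i,m}\le1/4$.

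Let $S_m^r$ be the set of indices whose $r$-th switch occurs at time $m$. Write $S^r=\bigcup_mS_m^r$ and $S_m=\bigcup_rS_m^r$. The final state is on exactly when $X_i>0$, so
$$(X_i)_+=\sum_{r\ge1}(-1)^{r-1}1\{i\in S^r\}X_i.\tag{3.13}$$
Doob's maximal inequality gives $P(i\in S^1)\le\frac43P(X_i>0)$. Applied after a switch, to $\pi_{i,m}$ or to $1-\pi_{i,m}$, it shows that a further switch has conditional probability at most $1/3$. Consequently
$$E\nu(S^r)\le4k\,3^{-r},\qquad\sum_mE\nu(S_m)\le2k.\tag{3.14}$$

We next show that $X_i$ is small when $i$ switches. Put
$$\zeta_{i,m}=(|X_i-\hat X_i^m|-\rho_m)_+,\qquad U_{i,m}=3\rho_m+\zeta_{i,m}+2E[\zeta_{i,m}^2\mid\mathcal F_m]^{1/2}.$$
If $\pi_{i,m}\le3/4$, then $X_i\le0$ with conditional probability at least $1/4$. This forces $\hat X_i^m\le2E[(X_i-\hat X_i^m)^2\mid\mathcal F_m]^{1/2}$, and hence $X_i\le U_{i,m}$. Likewise, $\pi_{i,m}\ge1/4$ implies $X_i\ge-U_{i,m}$.

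If $i\in S_m$ and $m\ge1$, one of these two conditions holds at time $m-1$ and the other holds at time $m$. Thus $|X_i|\le U_{i,m-1}+U_{i,m}$, and
$$\|X1_{S_m}\|_\nu\le3(\rho_{m-1}+\rho_m)\sqrt{E\nu(S_m)}+3(\eta_{m-1}+\eta_m).\tag{3.15}$$

*Step 4. Replacing the Gaussian coordinates.* Write $S_{<m}^r=\bigcup_{m'<m}S_{m'}^r$ and define $S_{\le m}^r$ similarly. These sets are $\mathcal F_m$-measurable. Let $\mathcal G_m^r$ be generated by $\mathcal F_m$ and $(g_i)_{i\in S_{<m}^r}$.

Apply Lemma 3.1 to $(g_i)_{i\in S_m^r}$, conditionally on $\mathcal G_m^r$. The resulting variables $(g_i^r)_{i\in S_m^r}$ are independent standard Gaussians given $\mathcal G_m^r$. They are $\mathcal G_{m+1}^r$-measurable when $m<m_*$.

Fix $m$, and let $R(S)$ be the relative entropy of the law of $(g_i)_{i\in S}$ given $\mathcal F_m$ with respect to the standard Gaussian law. This quantity increases with $S$. By the chain rule, the mean square cost of the $r$-th replacement is at most $2E[R(S_{\le m}^r)-R(S_{<m}^r)]$. Since $S_{\le m}^{r+1}\subset S_{<m}^r$, summing over $r$ gives
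$$E\sum_r\sum_{i\in S_m^r}(g_i-g_i^r)^2\le2E\,R(\{1,\dots,N\})=2I_m.\tag{3.16}$$

For a fixed vector $F\in[-1,1]^N$ and $\lambda>0$, successive conditioning on the $\mathcal G_m^r$ yields
$$E\exp\Big(\lambda\sum_{i\in S^r}\kappa_ig_i^rF_i-\frac{\lambda^2}2\nu(S^r)\Big)\le1.$$
Sum this over $K$ such vectors, apply Jensen's inequality and optimize $\lambda$. The expected maximum of the $K$ sums $\sum_{i\in S^r}\kappa_ig_i^rF_i$ is then at most $\sqrt{2E\nu(S^r)\log K}$. Applying this to every period and every component of (3.11), with either sign, gives
$$\Big|E\sum_{i\in S^r}\kappa_ig_i^rX_i\Big|\le C\sqrt{d\,E\nu(S^r)}.$$

Finally, insert (3.13) into (3.10) and write $g_i=g_i^r+(g_i-g_i^r)$ on $S^r$. For fixed $m$, the sets $S_m^r$ are disjoint. By (3.16) and $I_0=0$,
$$E\sum_i\kappa_ig_i(X_i)_+\le C\sum_r\sqrt{d\,E\nu(S^r)}+\sum_{m\ge1}\sqrt{2I_m}\,\|X1_{S_m}\|_\nu.$$
The first sum is at most $C\sqrt{dk}$ by (3.14). The second is at most $C\sqrt{k\Gamma}$ by (3.12), (3.14), (3.15) and the Cauchy–Schwarz inequality. This proves (3.10). ■

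## 4 Convergence analysis

### 4.1 Uniform approximation of the objective and the constraint

To apply Proposition 3.1, we must compare empirical CVaR values using only thresholds that few observations exceed.

**Lemma 4.1** *Let $b=\theta N$. For real numbers $J_1,\dots,J_N$, put $G(\alpha)=\sum_i(J_i-\alpha)_+$ and $n(\alpha)=\#\{i:J_i>\alpha\}$. Let $\alpha_0$ minimize $\alpha+G(\alpha)/b$, with minimal value $\psi$. Use primes for the same quantities of a second list of $N$ numbers. Let $\mathcal A$ be an interval containing $\alpha_0$ and $\alpha_0'$. Suppose that the numbers $Z_j\ge0$, $j\ge2$, satisfy*
$$|G(\alpha)-G'(\alpha)|\le Z_j\quad\text{whenever }\alpha\in\mathcal A\text{ and }n(\alpha)+n'(\alpha)\le2^jb.$$
*Then $|\psi-\psi'|\le16b^{-1}\sum_{j\ge2}2^{-j}Z_j$.*

**Proof.** Optimality gives $n(\alpha_0)\le b$ and $n'(\alpha_0')\le b$. For $j\ge1$, let $\alpha_j$ be the least $\alpha\ge\alpha_0$ with $n'(\alpha)\le2^jb$. These points lie in $\mathcal A$, are nonincreasing in $j$, and equal $\alpha_0$ for large $j$.

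On $[\alpha_{j+1},\alpha_j)$, the function $G'-G$ decreases at rate $n'-n\ge2^{j-1}b$. At both endpoints, $n+n'\le2^{j+2}b$. Hence
$$2^{j-1}b(\alpha_j-\alpha_{j+1})\le2Z_{j+2}.$$
Summing gives $\alpha_1-\alpha_0\le16b^{-1}\sum_{j\ge3}2^{-j}Z_j$. Moreover,
$$\psi'\le\alpha_1+\frac{G'(\alpha_1)}b\le\alpha_1+\frac{G(\alpha_0)+Z_2}b=\psi+\alpha_1-\alpha_0+\frac{Z_2}b.$$
Exchanging the two lists gives the opposite inequality. ■

We can now state the main result.

**Theorem 4.1** *Let Assumption 2.1 hold and let $0<\theta\le1/2$. Suppose that $E[\kappa^q]<\infty$ for some $q\ge2$, and put $\bar\kappa_q=\mathrm{CVaR}(\kappa^q)^{1/q}$. Then, for every horizon $T$ and every $N\ge1$,*
$$\|\Delta_N\|_q\le CB\bar\kappa_q\sqrt{\frac{d^2+d\log(1/\theta)+q}{\theta N}},\qquad\|\Delta_N^0\|_q\le CB\|\kappa\|_q\sqrt{\frac{d+q}N}.\tag{4.17}$$

**Proof.** We may take $B=1$ and $c=0$, so that $|J(u,\xi)|\le\kappa(\xi)$. Put $b=\theta N$. Draw an independent second sample of size $N$ and mark its quantities by primes. Let $\kappa_1,\dots,\kappa_{2N}$ be the values of $\kappa$ on the pooled sample, and define
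$$\tau^2=\max\Big\{\frac1{2b}\sum_{i=1}^{2N}\zeta_i\kappa_i^2:\ 0\le\zeta_i\le1,\ \sum_i\zeta_i\le2b\Big\}.$$
This is the pooled empirical CVaR of $\kappa^2$. By Jensen's inequality, $\tau^q$ is at most the pooled empirical CVaR of $\kappa^q$. The minimization formula shows that the mean of an empirical CVaR is at most the true CVaR. Thus $\|\tau\|_q\le\bar\kappa_q$. The definition of $\tau$ also gives
$$\sum_{i=1}^{2N}\kappa_i^2\le2N\tau^2,\qquad\sum_{i\in S}\kappa_i^2\le2^jb\tau^2\quad\text{if }\#S\le2^jb,\ j\ge1.\tag{4.18}$$

Fix $u$, put $J_i=J(u,\xi^i)$, and use the notation of Lemma 4.1. At least $b$ of the $J_i$ are $\ge\alpha_0$, and at least $N-b\ge b$ are $\le\alpha_0$. Hence at least $b$ indices satisfy $\kappa_i\ge|\alpha_0|$, which implies $|\alpha_0|\le2\tau$. The same holds for $\alpha_0'$.

By the dual formula for CVaR [15], there is a function $\zeta(\xi)\in[0,1]$ with $E\zeta=\theta$ and $E[\zeta J(u,\xi)]=\theta\phi(u)$. Since $(J_i-\alpha_0)_+\ge\zeta(\xi^i)(J_i-\alpha_0)$,
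$$\phi_N(u)\ge\frac1b\sum_{i=1}^N\zeta(\xi^i)J_i-2\tau\Big|1-\frac1b\sum_{i=1}^N\zeta(\xi^i)\Big|.$$
The variable inside the absolute value has mean zero and variance at most $1/b$. Therefore $0\le\phi(u)-E\phi_N(u)\le2\bar\kappa_q/\sqrt b$. Jensen's inequality now gives
$$\|\Delta_N\|_q\le\frac{2\bar\kappa_q}{\sqrt b}+\Big\|\sup_u|\phi_N(u)-\phi_N'(u)|\Big\|_q.\tag{4.19}$$

For $j\ge2$, let $Z_j$ be the supremum of $|G-G'|$ over all $(u,\alpha)$ with $|\alpha|\le2\tau$ and $n+n'\le2^jb$, and let $Z_j=0$ if there is no such pair. Exchange the $i$-th paths of the two samples according to independent signs $\chi_i$. This preserves their joint law, the value of $\tau$ and the set of pairs $(u,\alpha)$. Thus $Z_j$ has the law of a variable bounded by
$$\sup_{(u,\alpha)}\Big|\sum_{i=1}^N\chi_i(J(u,\xi^i)-\alpha)_+\Big|$$
plus the corresponding supremum for the second sample.

Condition on both samples. If $\tau=0$, both suprema vanish. Otherwise let $\tilde\kappa_i=2\max\{\kappa_i,4\tau\}$. The numbers $(J(u,\xi^i)-\alpha)/\tilde\kappa_i$ have the form required by Proposition 3.1. Indeed, give period $t$ the weight $B_t/2$, and treat $\alpha=4\tau(v-1/2)$, $v\in[0,1]$, as one more period with weight $1/2$.

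By (4.18), the sum of $\tilde\kappa_i^2$ over the positive terms is at most $k=68\cdot2^jb\tau^2$. The sum over all $N$ terms is at most $72N\tau^2\le k/\theta$. Apply Proposition 3.1 with $A=1/\theta$ and then integrate over the samples. This gives
$$\|Z_j\|_q\le C\bar\kappa_q\sqrt{2^jb\,(d^2+d\log(1/\theta)+q)}.$$
Lemma 4.1 and (4.19) yield the first bound in (4.17).

For the second bound, symmetrization gives
$$\|\Delta_N^0\|_q\le\frac2N\Big\|\sup_u\Big|\sum_{i=1}^N\chi_iJ(u,\xi^i)\Big|\Big\|_q.$$
Condition on the sample. By (3.11) and the bound for the maximum of $2K_j$ Gaussian sums, the expectation of the corresponding Gaussian supremum is at most $C(d\sum_{i\le N}\kappa_i^2)^{1/2}$. Gaussian concentration replaces $d$ by $d+q$ for its conditional $L^q$ norm. Finally, $(N^{-1}\sum_{i\le N}\kappa_i^2)^{1/2}$ has $L^q$ norm at most $\|\kappa\|_q$. ■

### 4.2 Convergence of optimal solutions

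For $\delta\in(0,1)$, let $\varepsilon$ and $\varepsilon_0$ be $(2/\delta)^{1/q}$ times the two right-hand sides in (4.17). In the single-product model with bounded Lipschitz costs, $d=2$ and $\kappa\equiv1$. The choice $q=2+\log(1/\delta)$ then gives
$$\varepsilon\le CB\sqrt{\frac{\log(1/(\theta\delta))}{\theta N}},\qquad\varepsilon_0\le CB\sqrt{\frac{\log(e/\delta)}N}.\tag{4.20}$$

**Theorem 4.2** *Under the conditions of Theorem 4.1, the following statements hold together with probability at least $1-\delta$. In each of them, $u^N$ is any optimal solution of (2.3).*

*(i) For every $s$, $\ \phi(u^N)\le\mu+s+\varepsilon$.*

*(ii) If $s\ge\varepsilon$, then (2.3) is feasible and $M(u^N)\le M^*+2\varepsilon_0$.*

*(iii) If $\mathcal U$ and $J(\cdot,\xi)$ are convex, $s=0$, and (2.3) has a Lagrange multiplier $\lambda^N$, then*
$$M(u^N)\le M^*+2\varepsilon_0+\lambda^N\varepsilon.$$

*(iv) Suppose that $\mathcal U$ and $J(\cdot,\xi)$ are convex and that $\phi(\bar u)\le\mu-\gamma$ for some $\bar u\in\mathcal U$ and $\gamma>0$. If $\varepsilon-\gamma\le s\le\varepsilon$, then (2.3) is feasible and*
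$$M(u^N)\le M^*+2\varepsilon_0+\frac{\varepsilon-s}{\gamma}\big(M(\bar u)-M^*\big).$$

**Proof.** By Markov's inequality, $\Delta_N\le\varepsilon$ and $\Delta_N^0\le\varepsilon_0$ with probability at least $1-\delta$. We argue on this event, where (i) is immediate. Let $u^*$ solve (2.2).

If $s\ge\varepsilon$, then $u^*$ is feasible for (2.3), so $M_N(u^N)\le M_N(u^*)$. This proves (ii).

In case (iii), $u^N$ minimizes the sample Lagrangian and complementary slackness holds. Hence
$$M_N(u^N)\le M_N(u^*)+\lambda^N(\phi_N(u^*)-\mu)\le M_N(u^*)+\lambda^N\varepsilon.$$

For (iv), put $a=(\varepsilon-s)/\gamma\in[0,1]$ and $u_a=(1-a)u^*+a\bar u$. Convexity gives $\phi_N(u_a)\le\mu-a\gamma+\varepsilon=\mu+s$. Therefore $M(u^N)\le M(u_a)+2\varepsilon_0$, and the convexity of $M$ completes the proof. ■

Taking $s=\varepsilon$ gives near feasibility and near optimality without any constraint qualification. In case (iv), taking $s=-\varepsilon$ gives a plan that satisfies the true constraint as soon as $2\varepsilon\le\gamma$.

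**Remark 4.1** The proof of Theorem 4.2 is pathwise and remains valid with $(\Delta_N,\Delta_N^0)$ in place of $(\varepsilon,\varepsilon_0)$. For a fixed model with integrable $\kappa$, both errors tend to zero with probability 1. This follows from the uniform law of large numbers [15], because the minimizing thresholds stay bounded. Parts (i) and (iii) then recover the conclusion of [21, Theorem 4.1] that limiting plans are optimal when the multipliers are bounded.

Our rates need a second moment, which [21] does not assume. If $E[\kappa^q]<\infty$ with $q>2$, the Borel–Cantelli lemma gives $\Delta_N=o(N^{-a})$ with probability 1 for every $a<1/2-1/q$. The multipliers may then grow like $N^a$.

## 5 A matching lower bound

We now show that the first bound in (4.20) is attained by an exact and unique SAA solution. We use two known facts. Klein and Young [4] prove that a binomial variable $Z$ with parameters $N$ and $\theta\le1/2$ satisfies
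$$P(Z\le(1-\zeta)\theta N)\ge e^{-9\zeta^2\theta N}\quad\text{if }0<\zeta\le\tfrac12\text{ and }\zeta^2\theta N\ge3.\tag{5.21}$$
Also, multinomial counts are negatively associated [3]. In particular, the probability that they all exceed a threshold is at most the product of the individual probabilities.

**Theorem 5.1** *Let $\theta,\delta\in(0,1/2]$, $\theta\delta\le e^{-29}$ and $\theta N\ge2\log(1/(\theta\delta))$. There is a convex instance of (2.1)–(2.2), depending on these parameters, with the following properties.*

*(a) The horizon satisfies $T\le2/\theta$, the set $\mathcal U$ is a simplex, orders and demands lie in $[0,4]$, the ordering costs are linear, and $f_t=|y_t|/T$.*

*(b) Assumption 2.1 holds with $d=2$, $\kappa\equiv1$ and $B=6$, and some plan has $\phi(\bar u)\le\mu-1/4$.*

*(c) With probability greater than $\delta$, problem (2.3) with $s=0$ has a unique solution $u^N$, and*
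$$\phi(u^N)\ge\mu+\frac17\sqrt{\frac{\log(1/(\theta\delta))}{\theta N}}.$$

**Proof.** Let $L=\lfloor1/\theta\rfloor\ge2$, and let $T$ be the least power of two exceeding $L$. Choose distinct rows $H_0,\dots,H_L\in\{-1,1\}^T$ of a Hadamard matrix, and set $y_0=0$.

In scenario $j$, the cumulative demand up to period $t$ is $2t+H_j(t)$. Each scenario $j\ge1$ has probability $\theta$, and scenario 0 has the remaining probability. For a probability vector $z=(z_1,\dots,z_L)$, let $u(z)$ be the plan with cumulative orders $2t-\sum_lz_lH_l(t)$. These plans form $\mathcal U$. All orders and demands lie in $[0,4]$.

The pair $(u_t,u_1+\dots+u_{t-1})$ lies in $[0,4]\times[2t-3,2t-1]$. Rescaling this rectangle shows that we can take $B_t=6/T$. In scenario $j$ we have $|y_t|=1+H_j(t)\sum_lz_lH_l(t)$. By orthogonality,
$$J(u(z),\xi)=c(u(z))+1+z_j,$$
where $z_0=0$ and $c$ is the total ordering cost.

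Put
$$\zeta=\frac13\sqrt{\frac{\log(L/(2\delta))}{\theta N}},\qquad\mu=2-\frac\zeta2.$$
Since $1/(2\theta)\le L\le1/\theta$, the hypotheses give $\zeta\le1/4$ and $\zeta^2\theta N\ge3$. Choose positive unit prices such that the $L$ vertices of $\mathcal U$ have distinct ordering costs. Scale these prices so that $0\le c(u)<\min\{1/N,\zeta/2\}$ on $\mathcal U$. At the barycentre of $\mathcal U$, the cost is at most $13/8\le\mu-1/4$ in every scenario. This proves (a) and (b).

Let $N_j$ be the number of occurrences of scenario $j$ in the sample. By (5.21) and negative association,
$$P\Big(\min_{1\le j\le L}N_j\le(1-\zeta)\theta N\Big)\ge1-\Big(1-\frac{2\delta}L\Big)^L\ge1-e^{-2\delta}>\delta.$$
The sample objective is
$$M_N(u(z))=c(u(z))+1+\frac1N\sum_{j=1}^Lz_jN_j.$$
It is affine in $z$. By the choice of prices, it has a unique minimizer $u^N$ over $\mathcal U$, and this minimizer is a vertex $j$ with the least count. On the event above,
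$$\phi_N(u^N)=c(u^N)+1+\frac{N_j}{\theta N}\le\mu.$$
Thus $u^N$ is the unique SAA solution. Its true risk is
$$\phi(u^N)=c(u^N)+2\ge\mu+\zeta/2.$$
Finally, $\log(L/(2\delta))\ge0.9\log(1/(\theta\delta))$ and $\sqrt{0.9}/6>1/7$, which proves (c). ■

## 6 Conclusion

For order plans fixed in advance and bounded Lipschitz costs, the worst-case violation of the CVaR constraint by SAA has order $B\sqrt{\log(1/(\theta\delta))/(\theta N)}$ in the parameter range of Theorem 5.1. The upper bound holds for every horizon and every dependence between periods. Optimizing over a long horizon therefore multiplies the sample size needed for one plan by at most a constant times $\log(1/\theta)$, and this factor can occur.

The lower bound concerns SAA and does not apply to every estimator. We have not shown that the dependence on $d$ in Theorem 4.1 is optimal. Ordering policies that react to observed demand need not satisfy Assumption 2.1 with a fixed $d$, and we leave them for future research.
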